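# Anytime Motion Planning with Nearly Bayes-Optimal Regret on Graphs with Expensive Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** When edges are expensive to check, an anytime planner is judged by the cumulative excess length of the paths it holds. Hou et al. bounded this regret by $O(\tau\sqrt{SAT\log(SAT)})$ for Posterior Sampling for Motion Planning (PSMP). That bound, like later minimax bounds, is governed by the hardest prior. We give a planner, Gap-Weighted Search, that meets it and also competes with the Bayes-optimal planner on every prior and at every horizon. Its regret is at most $4(d+1)$ times optimal, where $d\le\log_2N$ for a prior on $N$ arbitrarily correlated worlds. When time is counted in edge evaluations, a polynomial-time version is within a factor $8(d+2)$, whatever the size of the graph. PSMP has no such guarantee even for $d=1$. For mixtures of $L$ independent-edge priors and paths of at most $\tau$ edges, a related rule discovers the shortest path within a factor $O(\tau+\log L)$ of the optimal expected time. The corresponding factor for PSMP is $\Theta(\tau L)$.

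## I. Introduction

We study how close a tractable anytime planner can come to the best possible one. The planner has a fixed graph and a prior on its edge weights. It learns weights through costly evaluations, and must keep a good path available while it does so.

Hou, Choudhury, Lee, Mandalika and Srinivasa [1] cast this task as Bayesian regret minimization. Their algorithm, PSMP, repeatedly proposes the shortest path in a world drawn from the posterior. Their main theorem bounds its expected regret by $O(\tau\sqrt{SAT\log(SAT)})$. Here $\tau$ bounds the number of edges in a path, $SA$ is at least the number of edges in the graph, and $T=K\tau$ after $K$ episodes.

Such a bound does not say whether a planner uses its prior well. If the prior makes a good path easy to find, will the planner find it quickly? How much would be gained by solving the exponentially large Bayes-optimal planning problem? For PSMP the gain can be large: we give an instance with $n+1$ edges where its regret is $(n-1)/2$ and the optimal regret is at most $1$.

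Our planner reweights each possible world by the amount of path length that could still be saved in it. The analysis rests on one observation:

> Under the gap-weighted posterior, a competitor can make fast progress only if some probe has an uncertain outcome or some predictable path is already an improvement.

A one-step rule detects both situations, and uncertain outcomes can surprise it only $d$ times. Our contributions are as follows.

- We bound the regret of Gap-Weighted Search by a multiple of the Bayes-optimal regret, both in episodes and in edge evaluations (Section IV-B).
- We treat mixtures of independent-edge priors, where $d$ can be large, at a cost logarithmic in the number of components. We also determine the worst-case ratio of PSMP there, up to a constant (Section IV-C).
- We give instances that separate these planners from PSMP and show the limits of the analysis (Section V).

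## II. Related Work

### A. Lazy Search with Priors

LazySP [2] evaluates edges on the optimistic shortest path. Haghtalab et al. [3] show that, with suitable edge selectors, it is asymptotically worst-case optimal for independent edges. They suggest approximating the optimal policy as a further direction. BiSECt and DiRECt [4, 5] seek a feasible path in a library, and Bhardwaj et al. [6] study certifying the shortest path. These objectives ignore the quality of intermediate paths. POMP [7] is anytime, but has no regret guarantee.

### B. Adaptive Greedy Algorithms

The closest work to Theorem 1 is adaptive submodular ranking, by Navidi, Kambadur and Nagarajan [8]. They add a scenario-splitting score to a coverage score and obtain a logarithmic approximation of expected cover time. Our score has the same two-part form, and part (a) of Theorem 1 is nearest to their setting. Progress in edge evaluations, however, is not submodular, because a path pays off only once all its edges are checked. We also replace the logarithm by a dimension that can be much smaller. Chawla et al. [9] study explicit scenarios and mixture priors for the related Pandora's box problem.

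Several ingredients are classical. Greedy splitting and majority-vote worlds come from active learning [10, 11], and expected improvement from Bayesian optimization [12]. The dimension $d$ is Littlestone's [13], in its multiclass form [14]. Lemma 1 adapts the histogram argument of Feige, Lovász and Tetali [15]. Lemma 3 adapts the hybrid argument of O'Donnell, Saks, Schramm and Servedio [16].

### C. Bayesian Reinforcement Learning

The analysis in [1] follows Osband, Russo and Van Roy [17]. Goo and Hong [18] have since shown that posterior sampling attains the leading-order minimax regret in tabular MDPs, up to logarithms, under arbitrary priors. For deterministic systems, Wen and Van Roy [19] obtain regret independent of the number of episodes. These bounds do not compare with the best policy for a given prior.

Sellke and Valiant [20] do make that comparison. They prove that Thompson sampling selects a suboptimal arm at most twice as often as any policy, in expectation, when the arms are independent. Theorem 1 allows arbitrary correlations and measures excess length. Theorems 2 and 3 allow latent correlations, and stop charging the competitor once it has evaluated the best path, whether or not it recognizes that path. Unlike [20], we assume noiseless observations.

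## III. Competitive Bayesian Anytime Planning

Let $G=(V,E)$ be a graph, possibly with parallel edges. Let $\Xi$ be either an explicit library of start–goal paths with at most $\tau$ edges each, or the set of all such paths. We identify a path with its edge set and assume that every edge lies on a path of $\Xi$.

A *world* $w\in[0,1]^E$ is drawn from a known prior. Write $w(\xi)=\sum_{e\in\xi}w_e$, and write $w_a$ for the restriction of $w$ to $a\subseteq E$. Order paths by weight, breaking ties by a fixed order. Let $\xi^*=\xi(w)$ be the first path.

We assume that the prior has finite support, of size $N$. This covers every prior in the collision model of [1], where each edge has two possible weights. Section IV-B explains how to drop the assumption in Theorem 1.

After $t$ steps a planner has an *incumbent* value $c_t$, with $c_0=\tau$, and a *gap* $g_t=c_t-w(\xi^*)$. We use two clocks.

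**Episodes.** A step chooses a path and reveals all its weights. The incumbent is the least weight of a chosen path. The Bayesian regret of a planner $\pi$ is
$$R^{\rm ep}_\pi(K)=\sum_{t=1}^{K}\mathbb E\,g^\pi_t .$$
This is the quantity bounded in [1, Theorem 2].

**Evaluations.** A step reveals any one edge. The incumbent is the least weight of a fully evaluated path, or $\tau$ if there is none. Each evaluation is charged the gap in force while it runs:
$$R^{\rm ev}_\pi(B)=\sum_{t=0}^{B-1}\mathbb E\,g^\pi_t .$$

A competitor may know the horizon and use unlimited computation. PSMP always means the version that evaluates its whole proposal, as in the regret analysis of [1].

Removing $T$ from the bound of [1] is easy, and we do not claim it as new. Given the history, PSMP's sample $w'$ has the same law as $w$ and agrees with it on evaluated edges. The expected excess weight of its proposal $\xi$ is therefore $\mathbb E[w(\xi)-w'(\xi)]$, which is at most the expected number of new edges in $\xi$. Hence $R^{\rm ep}_{\rm PSMP}(K)\le|E|$. Hiding one good edge among parallel bad ones forces regret of this order on every planner. An improvement in order must therefore use more than the size of the graph.

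We measure a prior by the dimension of its support. Every nonempty set $W$ of worlds has $\dim W\ge0$. It has $\dim W\ge j+1$ if, for some edge $e$ and values $x\ne y$, both $\{w\in W:w_e=x\}$ and $\{w\in W:w_e=y\}$ are nonempty and have dimension at least $j$. Let $d$ be the dimension of the support. Induction gives
$$d\le\min\{\log_2N,\ |E|\}.$$
It also gives $d\le k$ if every world differs from a nominal map on at most $k$ edges.

## IV. Gap-Weighted Lazy Path Search

### A. The Framework

A *probe* is a single edge or a path. Fix a history $\psi$ with incumbent $c$, and put $g=c-w(\xi^*)$. Define
$$\mathrm{split}(a)=\min_o\ \mathbb E\big[g\,\mathbf 1\{w_a\ne o\}\mid\psi\big],\qquad
\mathrm{gain}(a)=\mathbb E\big[(c-w(a))_+\mid\psi\big],$$
with $\mathrm{gain}(a)=0$ if $a$ is not a path. Let $\mathrm{score}(a)=\mathrm{split}(a)+\mathrm{gain}(a)$.

We call a minimizing $o$ a *modal outcome* of $a$. The *consensus world* $\bar w$ gives each edge a modal outcome. It need not lie in the support. The cost of a probe is $1$ on the episode clock, and its number of unevaluated edges on the evaluation clock.

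**Algorithm 1: Gap-Weighted Search (GWS)**

1. On the episode clock only, first choose a path of least prior mean weight.
2. While $\mathbb E[g\mid\psi]>0$:
   - Form the candidate list in Table I, omitting probes of cost zero.
   - Evaluate a candidate with the largest ratio of score to cost.
   - Update the posterior and emit the incumbent.

When the loop ends, the incumbent is optimal almost surely. The algorithm needs neither the horizon nor $d$.

**Table I.** Three instances of GWS.

| | Clock | Candidates | Ratio to Bayes-optimal regret |
|---|---|---|---|
| (a) | Episodes | All paths in $\Xi$ | $4(d+1)$ |
| (b) | Episodes | One fixed path through each edge, and a shortest path in $\bar w$ | $8\tau(d+1)$ |
| (c) | Evaluations | Each edge, and for each $j\le\tau$ a shortest path in $\bar w$ among those with at most $j$ edges | $8(d+2)$ |

Suppose the prior is given as a list of worlds, like the finite set posterior of [1]. Then version (c) runs in polynomial time, using Bellman–Ford for its candidate paths. So does version (b), given its fixed paths. Version (a) runs in polynomial time when $\Xi$ is an explicit library.

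### B. Regret Against the Bayes-Optimal Planner

**Theorem 1.** *For every prior, every planner $\pi$ on the same clock, and all $K,B\ge1$, the three versions of GWS satisfy*
$$\begin{aligned}
\text{(a)}\quad R^{\rm ep}_{\rm GWS}(K)&\le 4(d+1)\,R^{\rm ep}_\pi(K),\\
\text{(b)}\quad R^{\rm ep}_{\rm GWS}(K)&\le 8\tau(d+1)\,R^{\rm ep}_\pi(K),\\
\text{(c)}\quad R^{\rm ev}_{\rm GWS}(B)&\le 8(d+2)\,R^{\rm ev}_\pi(B).
\end{aligned}$$
*In (a) and (b), the regret is also at most $\tau\min\{K,3|E|\}$. In (c), for all integers $j,b\ge1$, the expected gap after $4(d+2)jb$ evaluations is at most $2\,\mathbb E g^\pi_b+2^{-j}\tau$.*

*Proof.* The potential is the gap times one plus the dimension of the surviving worlds. A probe lowers it in expectation by at least its score. The best score per unit cost also limits how fast any competitor can close the gap. Appendix A gives the full argument. ∎

Since $\tau\min\{K,3|E|\}\le\sqrt{3\tau SAT}$, versions (a) and (b) meet the bound of [1] on every instance. Any Bayesian regret bound for any other planner also transfers to GWS with the stated factor. The last assertion of the theorem compares path quality directly at each budget.

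For an arbitrary prior on $[0,1]^E$, the same proof gives Theorem 1 with $d=|E|$. One uses the number of unevaluated edges in place of the dimension.

### C. Priors with Independent Components

Independent edges can make $d$ as large as $|E|$. Suppose instead that there is a hidden class $Z\in\{1,\dots,L\}$, given which the edge weights are independent. This includes independent edges ($L=1$), finite sets of worlds ($L=N$), and libraries of maps perturbed by independent changes.

For these priors we compare discovery times. Let $\sigma_\pi$ be the number of evaluations $\pi$ makes until all of $\xi^*$ has been evaluated. No certificate of optimality is required. Put
$$M_\pi(B)=\mathbb E\min\{\sigma_\pi,B\},\qquad\text{so that}\quad R^{\rm ev}_\pi(B)\le\tau M_\pi(B).$$

Let $F$ be the set of evaluated edges and let $\mathcal A=\{\xi^*\not\subseteq F\}$. We now weight the posterior by the indicator of $\mathcal A$, which gives $\mu=\mathbb P(\cdot\mid\psi,\mathcal A)$. While $\mathbb P(\mathcal A\mid\psi)>0$, *Latent-Class Search* (LCS) evaluates an edge $e\notin F$ maximizing $q_e+I_e$. Here
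$$q_e=\mu(e\in\xi^*),\qquad I_e=I_\mu(Z;w_e),$$
and $I_\mu$ is mutual information under $\mu$, in nats.

**Theorem 2.** *For every such prior, every planner $\pi$ and every $B\ge1$,*
$$M_{\rm LCS}(B)\le880\,(\tau+\ln L)\,M_\pi(B).$$

*Proof.* If every edge has a small score, a short adaptive search can neither learn much about $Z$ nor be likely to touch $\xi^*$. See Appendix B. ∎

The classes need not be statistically separated. Posterior sampling also has a guarantee here, with a much worse dependence on $L$.

**Theorem 3.** *Under the same assumptions,*
$$M_{\rm PSMP}(B)\le4\tau L\,M_\pi(B).$$
*For all $\tau$ and $L$, there is an instance on which the ratio is at least $\tau L/24$.*

*Proof.* Appendix C proves the upper bound, and Section V-B gives the instance. ∎

## V. Examples

### A. Posterior Sampling Can Miss an Easy Path

Take $n+1$ parallel edges, with $n\ge2$. One has weight $1/n$. Among the others, a uniformly random one has weight $0$ and the rest have weight $1$. Then $d=1$.

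Trying the safe edge first and then the others gives episodic regret at most $1$. By Theorem 1(a), GWS has regret at most $8$. The safe edge is never optimal, so PSMP never proposes it, and its regret is $(n-1)/2$ for $K\ge n$. The same holds for optimistic search. Each path is a single edge, so the choice of path validator is irrelevant.

### B. The Ratio of PSMP Is of Order $\tau L$

Take $Ln$ internally disjoint paths of $\tau$ edges, in $L$ groups of $n$. Let $n\ge\tau+\lceil\log_2L\rceil$ be a multiple of $4$, and let $Z$ be uniform.

Each path has one *key* edge. Keys in group $Z$ independently have weight $0$ with probability $1/n$, and weight $1$ otherwise. All other keys have weight $1$. The remaining edges on these paths are uniform on $\{0,1/(4\tau)\}$, independently of everything else. Add a direct start–goal edge of weight $1/2$. Also add $\lceil\log_2L\rceil$ direct edges with weights in $\{3/4,1\}$ that encode $Z$.

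A competitor evaluates the direct edges, the keys in group $Z$, and the paths with zero keys. Its expected discovery time is at most $\lceil\log_2L\rceil+n+\tau\le2n$.

PSMP never evaluates an encoding edge, since none is ever optimal. Fix its random seed and the non-key weights on the $Ln$ paths. It then examines keys in a fixed order until it sees a zero. Each key is zero with probability $1/(Ln)$, so the first $Ln/4$ include a zero with probability at most $1/4$. Some key is zero with probability at least $1-1/e$.

With probability above $1/3$, PSMP therefore evaluates $Ln/4$ whole paths before discovering $\xi^*$. For $B=|E|$, the ratio is at least $\tau L/24$.

### C. The Factor $d$ Is Necessary for GWS

Take $m$ parallel edges with independent weights uniform on $\{0.9,1\}$. Add ten more, of which a uniformly random one has weight $0$ and the rest have weight $1$. Then $d\le m+4$, and the optimal episodic regret is at most $4.5$.

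Version (a) first tries one of the ten, and fails with probability $0.9$. Each untried edge among the $m$ then scores at least $c/2$, while each of the other nine scores $2c/9$. GWS therefore reads all $m$ edges first, and its regret is at least $0.81m$ for $K\ge m$.

## VI. Discussion and Future Work

A one-step planner can match the Bayes-optimal anytime regret up to a factor logarithmic in the number of worlds. On the evaluation clock, this factor has no further dependence on the graph, the path length or the budget.

Several questions remain. Section V-C is a lower bound for GWS only, and we do not know whether another polynomial-time planner has a constant ratio. Theorems 2 and 3 compare discovery times, so they bound regret without making it competitive with the optimal regret. They also count evaluations only, and we make no running-time claim for the posterior computations in LCS. Finally, all our results assume that the prior is correct. Guarantees for priors estimated from past environments would bring them closer to practice.

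## References

[1] B. Hou, S. Choudhury, G. Lee, A. Mandalika, S. S. Srinivasa. Posterior sampling for anytime motion planning on graphs with expensive-to-evaluate edges. arXiv:2002.11853, 2020.

[2] C. M. Dellin, S. S. Srinivasa. A unifying formalism for shortest path problems with expensive edge evaluations via lazy best-first search over paths with edge selectors. ICAPS, 2016.

[3] N. Haghtalab, S. Mackenzie, A. D. Procaccia, O. Salzman, S. S. Srinivasa. The provable virtue of laziness in motion planning. arXiv:1710.04101, 2017.

[4] S. Choudhury, S. Javdani, S. S. Srinivasa, S. Scherer. Near-optimal edge evaluation in explicit generalized binomial graphs. NeurIPS, 2017.

[5] S. Choudhury, S. S. Srinivasa, S. Scherer. Bayesian active edge evaluation on expensive graphs. arXiv:1711.07329, 2017.

[6] M. Bhardwaj, S. Choudhury, B. Boots, S. S. Srinivasa. Leveraging experience in lazy search. arXiv:2110.04669, 2021.

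[7] S. Choudhury, C. M. Dellin, S. S. Srinivasa. Pareto-optimal search over configuration space beliefs for anytime motion planning. IROS, 2016.

[8] F. Navidi, P. Kambadur, V. Nagarajan. Adaptive submodular ranking and routing. Operations Research, 2020.

[9] S. Chawla, E. Gergatsouli, J. McMahan, C. Tzamos. Approximating Pandora's box with correlations. APPROX, 2023.

[10] S. Dasgupta. Analysis of a greedy active learning strategy. NeurIPS, 2004.

[11] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. COLT, 1995.

[12] D. R. Jones, M. Schonlau, W. J. Welch. Efficient global optimization of expensive black-box functions. Journal of Global Optimization, 1998.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning, 1988.

[14] A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. JMLR, 2015.

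[15] U. Feige, L. Lovász, P. Tetali. Approximating min sum set cover. Algorithmica, 2004.

[16] R. O'Donnell, M. Saks, O. Schramm, R. A. Servedio. Every decision tree has an influential variable. FOCS, 2005.

[17] I. Osband, D. Russo, B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NeurIPS, 2013.

[18] T. Goo, K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

[19] Z. Wen, B. Van Roy. Efficient reinforcement learning in deterministic systems with value function generalization. arXiv:1307.4847, 2013.

[20] M. Sellke, G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

[21] D. J. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. NeurIPS, 2024.

## Appendix

Throughout, the competitor $\pi$ runs from scratch in the same world as our planner. By averaging over its seed, we may take it to be deterministic. We extend it arbitrarily to answer sequences of probability zero. On the evaluation clock, we may assume it never repeats an edge.

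### A. Proof of Theorem 1

We first turn a one-step comparison into a cumulative one.

**Lemma 1.** *Let $x_t,y_t,\Phi_t$, for $t\ge0$, be nonnegative nonincreasing sequences, and let $\alpha,D\ge1$. Suppose that for all integers $t,b\ge0$,*
$$x_t\le\Phi_t\le Dx_t,\qquad x_t-y_b\le\alpha b\,(\Phi_t-\Phi_{t+1}).\tag{1}$$
*Then for every $n\ge1$,*
$$\sum_{t<n}x_t\le4\alpha D\sum_{b<n}\min\{y_b,\,x_0/2\}.$$

*Proof.* Let $\beta(u)=\#\{b<n:y_b>u\}$, which is nonincreasing in $u$. Let $t_0$ be the first $t<n$ with $\beta(x_t/2)=n$, or $t_0=n$ if there is none.

For $t<t_0$, the index $b=\beta(x_t/2)$ satisfies $y_b\le x_t/2$. Also, $u\le\Phi_t$ implies $u/(2D)\le x_t/2$. So (1) gives
$$x_t\le2\alpha\,\beta(x_t/2)(\Phi_t-\Phi_{t+1})\le2\alpha\int_{\Phi_{t+1}}^{\Phi_t}\beta\Big(\frac u{2D}\Big)du.$$
If $t_0<n$, the remaining terms satisfy
$$\sum_{t_0\le t<n}x_t\le n\Phi_{t_0}=\int_0^{\Phi_{t_0}}\beta\Big(\frac u{2D}\Big)du.$$
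Adding these bounds and using $\Phi_0\le Dx_0$ gives
$$\sum_{t<n}x_t\le4\alpha D\int_0^{x_0/2}\beta(v)\,dv=4\alpha D\sum_{b<n}\min\{y_b,x_0/2\}.\qquad∎$$

Next we show that the best score limits every competitor. Set $\alpha=1$, $2\tau$ and $2$ in versions (a), (b) and (c), respectively.

**Lemma 2.** *Fix a history $\psi$ of GWS with $\bar g=\mathbb E[g\mid\psi]>0$. Let $\rho$ be the largest score per unit cost among the candidates. Then for every integer $b\ge0$,*
$$\mathbb E\big[(g-g_b^\pi)_+\mid\psi\big]\le\alpha b\rho.$$

*Proof.* All expectations are conditional on $\psi$. Note that $(g-g^\pi_b)_+=(c-c_b^\pi)_+\le g$. For $b=0$ the left side vanishes, since $c\le\tau$. Let $b\ge1$.

*Version (a).* Run $\pi$ for $b$ episodes, answering each path with its modal outcome. This gives fixed paths $a_1,\dots,a_b$ and outcomes $o_1,\dots,o_b$. Let $o_j$ have the least total weight. If $w_{a_i}=o_i$ for every $i$, then the real run of $\pi$ is this run and $c_b^\pi=w(a_j)$. Hence
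$$(g-g^\pi_b)_+\le\sum_{i=1}^b g\,\mathbf 1\{w_{a_i}\ne o_i\}+(c-w(a_j))_+.$$
The right side has expectation $\sum_{i\ne j}\mathrm{split}(a_i)+\mathrm{score}(a_j)\le b\rho$.

*Versions (b) and (c).* Put $m=\tau b$ in (b) and $m=b$ in (c). We must prove the bound $2m\rho$. It is immediate if $2m\rho\ge\bar g$, so assume $m\rho<\bar g/2$.

Every edge has $\mathrm{split}(e)\le\rho$. In (c), the edge is either a candidate or already evaluated, and in the latter case its split is zero. In (b), some candidate $a$ contains $e$, and $\mathrm{split}(e)\le\mathrm{split}(a)$. A union bound therefore gives
$$\mathbb E\big[g\,\mathbf 1\{w_U\ne\bar w_U\}\big]\le m\rho\qquad\text{whenever }|U|\le m.\tag{2}$$

Let $S$ be the set of edges that $\pi$ evaluates in $b$ steps in the world $\bar w$. Then $|S|\le m$. Let $\eta$ be the candidate shortest path in $\bar w$, taken in (c) among paths with at most $\min\{b,\tau\}$ edges. If no such path exists, then $c_b^\pi=\tau$ and there is nothing to prove.

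Otherwise $|\eta|\le m$ and $\mathrm{score}(\eta)\le m\rho$. This also holds in (c) when $\eta$ is omitted for having cost zero, since its score is then zero. By (2), the outcome $\bar w_\eta$ carries more than half of the total weight $\bar g$, so it is a modal outcome of $\eta$.

If $w$ agrees with $\bar w$ on $S\cup\eta$, then $\pi$ runs as it does in $\bar w$, and $c_b^\pi\ge\bar w(\eta)=w(\eta)$. Consequently
$$(g-g^\pi_b)_+\le g\,\mathbf 1\{w_S\ne\bar w_S\}+g\,\mathbf 1\{w_\eta\ne\bar w_\eta\}+(c-w(\eta))_+.$$
The right side has expectation at most $m\rho+\mathrm{score}(\eta)\le2m\rho$. ∎

**The potential.** Let $d_\psi$ be the dimension of the set of supported worlds consistent with $\psi$. Dimension is monotone under inclusion, so $d_\psi$ never increases.

At most one outcome of a probe leaves $d_\psi$ unchanged. Indeed, two such outcomes would differ on some edge. By monotonicity, both values of that edge would leave dimension $d_\psi$, so the current dimension would be at least $d_\psi+1$.

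Put $\phi=g\,(1+d_\psi)$, and mark values after a probe $a$ with a plus. Then
$$\phi-\phi^+=g\,(d_\psi-d_\psi^+)+(g-g^+)(1+d_\psi^+)\ge g\,\mathbf 1\{d_\psi^+<d_\psi\}+(g-g^+).$$
The last two terms have conditional expectations at least $\mathrm{split}(a)$ and $\mathrm{gain}(a)$. Thus
$$\mathbb E[\phi-\phi^+\mid\psi]\ge\mathrm{score}(a).\tag{3}$$
Once GWS stops, $g=\phi=0$ almost surely. In what follows, $y_b=\mathbb E g_b^\pi$.

**Parts (a) and (b).** Let $x_t$ and $\Phi_t$ be the expected gap and potential after episode $t+1$. Lemma 2 and (3) give (1) with $D=d+1$. The first path of GWS minimizes mean weight, so $x_0\le y_1$. Lemma 1 with $n=K+1$ gives
$$R^{\rm ep}_{\rm GWS}(K)\le4\alpha D\Big(\frac{x_0}2+\frac{x_0}2+\sum_{b=2}^Ky_b\Big)\le4\alpha D\,R^{\rm ep}_\pi(K).$$

For the absolute bound, apply Lemma 2 to a competitor that tries every path. This shows that $\rho>0$ until GWS stops. An episode revealing no new edge must therefore improve the incumbent, and it chooses the lightest fully evaluated candidate.

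In (a), two such episodes cannot be consecutive. In (b), a second consecutive one must choose the shortest path in $\bar w$. Since $\bar w$ agrees with $w$ on evaluated edges, that path is the lightest of all fully evaluated paths, so there is no third. GWS thus stops within $3|E|$ episodes, each with gap at most $\tau$.

**Part (c).** Suppose a probe begins after $s$ evaluations and has cost $k$. For $s\le t<s+k$, define
$$\tilde g_t=g_s,\qquad\tilde\phi_t=\phi-\frac{t-s}{k}(\phi-\phi^+).$$
Set both to zero after GWS stops. Let $x_t=\mathbb E\tilde g_t$ and $\Phi_t=\mathbb E[\tilde\phi_t+\tilde g_t]$. These sequences are nonincreasing, and
$$\mathbb Eg_t\le x_t\le\Phi_t\le(d+2)x_t.$$

A probe's cost is determined before it begins. For fixed $t$, we may therefore condition on the history at the start of the probe containing evaluation $t+1$. By (3), the difference $\tilde\phi_t-\tilde\phi_{t+1}=(\phi-\phi^+)/k$ has conditional expectation at least $\rho$. Lemma 2 now gives (1) with $\alpha=2$ and $D=d+2$. Lemma 1 with $n=B$ proves (c).

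Finally, put $n=4(d+2)b$. Summing the second inequality of (1) over $t,\dots,t+n-1$ gives
$$n(x_{t+n}-y_b)\le2b\,\Phi_t\le2b(d+2)x_t.$$
So $x_{t+n}\le y_b+x_t/2$. Iterating gives $x_{jn}\le2y_b+2^{-j}\tau$. ∎

### B. Proof of Theorem 2

For a vector $p$ indexed by edges, write $p(S)=\sum_{e\in S}p_e$.

**Lemma 3.** *Let $w$ have independent coordinates, and let $p_e=\mathbb P(e\in\xi(w))$. Suppose a deterministic adaptive procedure evaluates a set $S$ of edges and stops. There is a coupling with a copy $w'$ of $w$, independent of the procedure's transcript, such that*
$$\mathbb P\big(\xi(w)\ne\xi(w')\ \text{ or }\ \xi(w)\cap S\ne\emptyset\big)\le2\,\mathbb E\,p(S).$$

*Proof.* Draw independent worlds $u$ and $w'$. Run the procedure on $u$, and let $e_1,\dots,e_r$ be the distinct edges it evaluates. For $0\le i\le r$, let $w^i$ equal $u$ on $\{e_{i+1},\dots,e_r\}$ and $w'$ elsewhere.

Given $r\ge i$ and the first $i$ answers, $w^i$ has the original product law. To see this, note that the coordinates of $u$ outside $\{e_1,\dots,e_i\}$ still have their product law. The rest of the run reveals some of them. Given the full transcript, the unrevealed ones have their product law, so replacing them by those of $w'$ preserves the joint distribution. The coordinates $e_1,\dots,e_i$ are then filled in independently from $w'$.

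In particular, $w^0$ has the original law and produces the same transcript as $u$. Take $w=w^0$.

The first $i-1$ answers determine both whether $r\ge i$ and the edge $e_i$. So each of the events
$$\{r\ge i,\ e_i\in\xi(w^{i-1})\},\qquad\{r\ge i,\ e_i\in\xi(w^i)\}$$
has probability $\mathbb E[\mathbf 1\{r\ge i\}\,p_{e_i}]$. Their union over all $i$ has probability at most $2\,\mathbb E\,p(S)$.

Outside this union, $\xi(w^{i-1})$ and $\xi(w^i)$ both avoid $e_i$, the only edge on which these two worlds can differ. The two paths therefore coincide. Hence all the paths from $\xi(w^0)$ to $\xi(w^r)=\xi(w')$ are equal and avoid $S$. ∎

Fix a history $\psi$ with $\mathbb P(\mathcal A\mid\psi)>0$. Put $\nu_z=\mu(Z=z)$, and consider only classes with $\nu_z>0$. Let $P_z$ be the law of $w$ given $\psi$ and $Z=z$. It is a product measure, because the history only fixes the coordinates in $F$. Define
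$$\mu_z=P_z(\cdot\mid\mathcal A),\qquad q^z_e=\mu_z(e\in\xi^*).$$
For $e\notin F$, we have $q_e=\sum_z\nu_zq_e^z$ and $P_z(e\in\xi^*)=P_z(\mathcal A)\,q^z_e$.

Consider any procedure that evaluates a set $S'$ disjoint from $F$, and any event $\mathcal E$ determined by its transcript. Then
$$\mu_z\big(\{\xi^*\cap S'\ne\emptyset\}\cup\mathcal E\big)\le P_z(\mathcal E)+2\,\mathbb E_{P_z}q^z(S').\tag{4}$$
Indeed, suppose that $\mathcal A$ and the event on the left both occur, but the exceptional event of Lemma 3 does not. Then $\mathcal E$ occurs and $w'\in\mathcal A$, which has probability $P_z(\mathcal E)P_z(\mathcal A)$. Adding the exceptional probability and dividing by $P_z(\mathcal A)$ gives (4).

**Lemma 4.** *Let $\varepsilon=\max_{e\notin F}(q_e+I_e)$. Let $S$ consist of the edges outside $F$ among the first $b$ evaluations of $\pi$. Then*
$$\mu(\xi^*\cap S\ne\emptyset)\le220\,b\varepsilon.$$

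*Proof.* Write $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We use three facts.

- $h$ is a metric, $h^2\le2\,\mathrm{TV}$ and $h^2\le\mathrm{KL}$.
- For $0\le\varphi\le1$, we have $\mathbb E_P\varphi\le2\,\mathbb E_Q\varphi+2h^2(P,Q)$. This follows from $P(x)\le2Q(x)+2(\sqrt{P(x)}-\sqrt{Q(x)})^2$.
- For two laws $P,Q$ of a sequence $X_1,\dots,X_b$, the subadditivity lemma for squared Hellinger distance in [21] states that
$$h^2(P,Q)\le7\,\mathbb E_Q\sum_{i=1}^bh^2\big(P(X_i\in\cdot\mid X_{<i}),\,Q(X_i\in\cdot\mid X_{<i})\big).$$

*Within a class.* Put $\varphi_z=\min\{1,q^z(S)\}$. Simulate the first $b$ steps of $\pi$, answering edges in $F$ from $\psi$. Stop early as soon as the set $S'$ of new edges has $q^z(S')\ge1$, and let $\mathcal E$ be the event that this threshold is reached. Then $\mathbf 1_{\mathcal E}\le\varphi_z$ and $q^z(S')\le2\varphi_z$. Outside $\mathcal E$, we have $S'=S$. So (4) gives
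$$\mu_z(\xi^*\cap S\ne\emptyset)\le5\,\mathbb E_{P_z}\varphi_z.\tag{5}$$

*One edge.* Fix $e\notin F$, and use a subscript $e$ for the marginal law of $w_e$. Let $\mathcal A'$ be the event that some path avoiding $e$ strictly precedes every path contained in $F$. This event does not depend on $w_e$, and
$$\mathcal A\cap\{e\notin\xi^*\}\subseteq\mathcal A'\subseteq\mathcal A.$$
So $\mu_{z,e}$ is a mixture that gives weight at least $1-q^z_e$ to $P_{z,e}$. Hence $\mathrm{TV}(P_{z,e},\mu_{z,e})\le q^z_e$. The triangle inequality and $(x+y)^2\le\frac32x^2+3y^2$ now give
$$\sum_z\nu_z\,h^2(P_{z,e},\mu_e)\le\sum_z\nu_z\big(3q^z_e+3\,\mathrm{KL}(\mu_{z,e}\,\|\,\mu_e)\big)=3(q_e+I_e)\le3\varepsilon.\tag{6}$$
For $e\in F$, the left side is zero.

*Across classes.* Let $\bar P=\prod_e\mu_e$. Let $h_z^2$ be the squared Hellinger distance between the laws of the first $b$ answers to $\pi$ under $P_z$ and under $\bar P$. The law of $S$ under $\bar P$ does not depend on $z$. Subadditivity and (6) therefore give
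$$\sum_z\nu_zh_z^2\le21\,b\varepsilon.$$
For the same reason, $\sum_z\nu_z\mathbb E_{\bar P}\varphi_z\le\mathbb E_{\bar P}\,q(S)\le b\varepsilon$. Each $\varphi_z$ is a function of the transcript, so averaging (5) and changing measure gives
$$\mu(\xi^*\cap S\ne\emptyset)\le5\,(2b\varepsilon+42b\varepsilon)=220\,b\varepsilon.\qquad∎$$

To finish the proof of Theorem 2, use the potential
$$\phi(\psi)=\mathbb P(\mathcal A\mid\psi)\,\big(\mathbb E_\mu|\xi^*\setminus F|+H_\mu(Z)\big),$$
where $H_\mu$ is entropy under $\mu$, and $\phi=0$ once LCS stops. It lies between $\mathbb P(\mathcal A\mid\psi)$ and $(\tau+\ln L)\,\mathbb P(\mathcal A\mid\psi)$.

Evaluating $e$ lowers the first part by $\mathbb P(\mathcal A\mid\psi)\,q_e$ in expectation. Let $\mathcal A^+\subseteq\mathcal A$ be the updated event. The expected new value of the second part is at most
$$\mathbb P(\mathcal A\mid\psi)\,H_\mu(Z\mid w_e,\mathbf 1_{\mathcal A^+})\le\mathbb P(\mathcal A\mid\psi)\,\big(H_\mu(Z)-I_e\big).$$
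So a step of LCS lowers $\phi$ by at least $\mathbb P(\mathcal A\mid\psi)\,\varepsilon$ in expectation.

On $\mathcal A\cap\{\sigma_\pi\le b\}$, the set $S$ meets $\xi^*$. Lemma 4 thus gives
$$\mathbb P(\mathcal A\mid\psi)-\mathbb P(\sigma_\pi>b\mid\psi)\le220\,b\,\mathbb P(\mathcal A\mid\psi)\,\varepsilon.$$
Let $x_t=\mathbb P(\sigma_{\rm LCS}>t)$ and $y_b=\mathbb P(\sigma_\pi>b)$, and let $\Phi_t$ be the expected potential after $t$ evaluations. Then (1) holds with $\alpha=220$ and $D=\tau+\ln L$. Lemma 1 with $n=B$ proves the theorem. ∎

### C. Proof of the Upper Bound in Theorem 3

Call an episode of PSMP *active* if its proposal contains an unevaluated edge. Other episodes cost no evaluations and leave the posterior unchanged. At a history with $\mathbb P(\mathcal A\mid\psi)>0$, the next active proposal comes from a sample of $\mu$, conditionally independent of the true world. It therefore contains each $e\notin F$ with probability $q_e$.

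Let $Q$ be the set of the first $\sigma_\pi$ edges evaluated by $\pi$. Fix a class $z$ and $u\ge0$. Simulate $\pi$, stopping just before the $q^z$-mass of its edges outside $F$ would exceed $u$. On $\mathcal A\cap\{q^z(Q\setminus F)\le u\}$, this procedure evaluates all of $Q\setminus F$, and so touches $\xi^*$. By (4) with $\mathcal E=\emptyset$,
$$\mu_z\big(q^z(Q\setminus F)\le u\big)\le2u.$$
Integrating over $0\le u\le1/2$ gives $\mathbb E_{\mu_z}\min\{1,q^z(Q\setminus F)\}\ge1/4$. Since $q_e\ge\nu_zq^z_e$,
$$\mathbb E_\mu\min\{1,q(Q\setminus F)\}\ge\frac14\sum_z\nu_z^2\ge\frac1{4L}.\tag{7}$$

Let $J$ be the number of active episodes until PSMP has evaluated all of $\xi^*$. Assign a charge to each of the first $\min\{J,B\}$ of them. If $\sigma_\pi\le B$, the charge is the number of edges of $Q$ newly evaluated in that episode. Otherwise the charge is $1$. In both cases, the total charge is at most $\min\{\sigma_\pi,B\}$.

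Consider the $k$-th active episode, with $k\le B$. At its start, $\mathcal A$ is the event $\{J\ge k\}$. Given the history and a true world in $\mathcal A$, the expected charge is at least $\min\{1,q(Q\setminus F)\}$. By (7), its unconditional expected charge is at least $\mathbb P(J\ge k)/(4L)$. Summing over $k$ gives
$$\mathbb E\min\{J,B\}\le4L\,M_\pi(B).$$
Finally, $\sigma_{\rm PSMP}\le\tau J$, so $M_{\rm PSMP}(B)\le4\tau L\,M_\pi(B)$. ∎
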